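# The number of cases needed to solve p-regularized subproblems for p > 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solvers for the $p$-regularized subproblem ($p$-RS) set aside a 'hard' case for special treatment. We ask how many cases a solver must distinguish, a case being a set of instances on which its output depends continuously on the Hessian and the gradient. For every $p>2$, the answer in $n$ variables is exactly $n+1$. With $n$ cases one cannot guarantee a decrease of the model or a second-order critical point, even for Hessians of rank one. With $n+1$ cases one can always return an exact global minimizer. Global minimization of the trust region subproblem needs the same number. When $m$ fixed two-sided linear constraints with linearly independent normals are added, the number of cases is $m(2n-m)/2+O(n\log n)$, for exact as well as $\varepsilon$-optimal solutions. For the latter the error term has the right order: if $m\le(1-\delta)\log_3 n$ with $\delta>0$ fixed, the number is only $(1+o(1))n$.

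**Keywords:** weighted regularization; trust region subproblem; hard case; continuous selection; topological complexity

**AMS Subject Classification:** 90C26; 90C31; 55M30

## 1. Introduction

A regularized Newton method obtains its step from the subproblem

$$
(p\text{-RS})\qquad \min_{x\in\mathbb R^n}\Big\{g_b(x)=\tfrac12x^THx+c^Tx+\frac\sigma p\|x\|^p\Big\}.
$$

Here $p>2$ and $\sigma>0$ are fixed, while the instance $b=(H,c)$ ranges over the space $\mathcal D$ of all pairs of a symmetric matrix and a vector. The choice $p=3$ gives cubic regularization [13]. The trust region subproblem (TRS) has the constraint $\|x\|^2\le\Delta$ in place of the last term.

Both problems are usually solved through a secular equation. This fails in the hard case, which is then repaired with an eigenvector [6,12] or avoided by a random perturbation [2]. Hsia, Sheu and Yuan [7] described the set of global minimizers of ($p$-RS) in closed form, and concluded that the hard case requires no separate treatment any longer. Their description, however, is written in an eigenbasis of $H$, and it produces a set. A solver starts from $(H,c)$ and has to produce a point. This suggests the question of the present paper: *how many cases does a solver really have to distinguish?*

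We ask it also for the constrained model of [7],

$$
(p\text{-RS}_m)\qquad \min\ g_b(x)\quad\text{s.t.}\quad x\in P=\{x: l_i\le a_i^Tx\le u_i,\ i=1,\dots,m\}.
$$

Throughout, $P$ is fixed, the $a_i$ are linearly independent, and $l_i<u_i$ are finite. For $m=0$ we have $P=\mathbb R^n$. Let $v(b)$ be the optimal value and $X(b)$ the set of global minimizers. A point $x\in P$ is an *$\varepsilon$-minimizer* if $g_b(x)<v(b)+\varepsilon$.

**Definition.** A *case* is a set $B\subseteq\mathcal D$ together with a continuous map $s:B\to P$. We write $\kappa(P)$ for the least number of cases that cover $\mathcal D$ and return only global minimizers. We write $\kappa_\varepsilon(P)$ for the least number that cover $\mathcal D$ and return only $\varepsilon$-minimizers.

No regularity is required of $B$, and $s$ may be arbitrarily expensive. Consider a finite decision tree whose computations are continuous where they are used, such as arithmetic, roots, or ordered eigenvalues. Each of its leaves is a case, so our lower bounds apply to every such algorithm.

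This way of counting goes back to the genus of Schwarz [14] and to the topological complexity of Smale [15], who studied polynomial root finding. Ziegler [19] obtained sharp counts for kernel vectors and eigenvectors in a different model, where the output may depend on the encoding of the input. For quadratic minimization over a ball, [20] gives conditions under which no continuous local selection of solutions exists, so that one case is not enough. Other work following [7] concerns local non-global minimizers [16,17] and the running time of constrained steps [8]. We know of no earlier bound, growing with $n$, on the number of cases for (TRS) or ($p$-RS). Our results are as follows.

**Theorem 1.1.** *There is a compact set of instances of ($p$-RS), all with $\operatorname{rank}H=1$, with the following property. Whenever at most $n$ cases cover it, one of them returns, on some instance in the set, a point $x$ that satisfies $g_b(x)\ge g_b(0)$ and is not a second-order critical point.*

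Thus the obstruction does not come from asking for global optimality. A decision tree that always meets one of these two modest requirements has at least $n$ branching nodes.

**Theorem 1.2.** *For every $\varepsilon>0$, we have $\kappa(\mathbb R^n)=\kappa_\varepsilon(\mathbb R^n)=n+1$. The same equalities hold for (TRS).*

A single additional case therefore takes us from no guaranteed decrease to an exact solution. The upper bound comes from an explicit elimination procedure, which computes no eigenvector.

**Theorem 1.3.** *Let $N>n$ and $\varepsilon>0$. There are $N$ continuous maps $\mathcal D\to\mathbb R^n$ such that, on every instance of ($p$-RS), at least $N-n$ of them return $\varepsilon$-minimizers. No $N$ continuous maps can guarantee $N-n+1$.*

The maps are a deterministic version of the perturbation of $c$ used by Carmon and Duchi [2]. For a method that draws one of $N$ continuous maps uniformly at random, the best possible worst-case failure probability is exactly $n/N$.

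**Theorem 1.4.** *For $0\le m\le n$ and every $\varepsilon>0$,*

$$
\frac{m(2n-m)}2-n(\log_2n+2)\ \le\ \kappa_\varepsilon(P)\ \le\ \kappa(P)\ \le\ \frac{m(2n-m)}2+3n .
$$

Both numbers are thus asymptotic to $m(2n-m)/2$ when $m/\log n\to\infty$. The polyhedron has $3^m$ faces, and the reduction method of [7] works through them, but only polynomially many cases are needed. This says nothing about running time, since the problem is NP-hard [7].

**Theorem 1.5.** *For $0\le m\le n$ and every $\varepsilon>0$,*

$$
n-m+1\ \le\ \kappa_\varepsilon(P)\ \le\ n+4(m^2+1)3^m .
$$

So the first $(1-\delta)\log_3n$ constraints together cost only $o(n)$ cases. In contrast, Theorem 4.6 below shows that $\kappa_\varepsilon(P)/n\to\infty$ as soon as $m-\log_2n\to\infty$.

**Notation.** The eigenvalues of $H$ are $\alpha_1\le\dots\le\alpha_n$. We write $A^+$ for the pseudoinverse, $e_1$ for the first coordinate vector, and $e$ for the all-ones vector. We use the maximum theorem without further comment: $v$ is continuous, and $X$ is locally bounded with closed graph. In particular, the minimizer is continuous on the set of instances where it is unique.

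## 2. The lower bound for (p-RS)

We first replace arbitrary cases by open ones. The averaging argument is the usual one for approximate selections; see Cellina [3].

**Lemma 2.1.** *Let $K$ be a metric space, $\Omega\subseteq\mathbb R^n$ convex, and $W$ open in $K\times\Omega$. Suppose $K=B_1\cup\dots\cup B_N$, and let $s_i:B_i\to\Omega$ be continuous maps with graphs in $W$. Then there are open sets $U_i$, continuous maps $t_i:U_i\to\Omega$ with graphs in $W$, and a partition of unity $\psi_1,\dots,\psi_N$ on $K$ with $\operatorname{supp}\psi_i\subseteq U_i$.*

*Proof.* Fix $i$, and let $\mathbb B$ denote open balls in $K$. For $b\in B_i$, choose $r_b>0$ and a convex neighbourhood $V_b$ of $s_i(b)$ in $\Omega$ such that

$$
\mathbb B(b,2r_b)\times V_b\subseteq W,\qquad s_i\big(B_i\cap\mathbb B(b,2r_b)\big)\subseteq V_b .
$$

Let $U_i=\bigcup_b\mathbb B(b,r_b)$. Take a locally finite partition of unity $(\varphi_b)$ subordinate to these balls, and put $t_i=\sum_b\varphi_b\,s_i(b)$.

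Given $b'\in U_i$, let $b^*$ have the largest radius among the indices with $\varphi_b(b')>0$. All these indices lie in $\mathbb B(b^*,2r_{b^*})$. Hence $t_i(b')\in V_{b^*}$ and $(b',t_i(b'))\in W$. The $U_i$ cover $K$, and we take $(\psi_i)$ subordinate to them. ∎

For $R>0$, let $K_R$ be the compact set of instances

$$
H=-\sigma R^{p-2}\omega\omega^T,\qquad c=-\sigma R^{p-1}\tau\omega,\qquad \|\omega\|=1,\quad -1\le\tau\le1 . \tag{1}
$$

An instance determines the pair $(\omega,\tau)$ up to a common sign. Call $x$ *acceptable* if $g_b(x)<0$, or if $\nabla g_b(x)=0$ and $\nabla^2g_b(x)\succeq0$.

**Theorem 2.2.** *If $N$ cases cover $K_R$ and return only acceptable points there, then $N\ge n+1$. Moreover, $\kappa_\varepsilon(\mathbb R^n)\ge n+1$ for every $\varepsilon>0$.*

*Proof.* Consider the open subset of $K_R\times\mathbb R^n$ given by

$$
W=\{(b,x):\ \omega^Tx\ne0,\ \text{ and }\ \tau\,\omega^Tx>0\text{ if }|\tau|=1\}.
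$$

We claim that $(b,x)\in W$ whenever $x$ is acceptable. Write $x=R(\xi\omega+w)$ with $w\perp\omega$, so that

$$
g_b(x)=\sigma R^p\Big(-\tfrac12\xi^2-\tau\xi+\tfrac1p(\xi^2+\|w\|^2)^{p/2}\Big). \tag{2}
$$

Every critical point has $w=0$. If $\xi=0$, then $g_b(x)\ge0$. The only possible critical point with $\xi=0$ is the origin, where the Hessian is $H\not\succeq0$.

Next let $\tau=1$ and $\xi=-t\le0$. The bracket in (2) is at least $t-t^2/2+t^p/p$. This is clearly nonnegative for $t\le2$, and it is nonnegative for $t\ge2$ because $t^p/p\ge t^2/2-1/2$. A critical point would satisfy $t-1=t^{p-1}$, which has no solution $t\ge0$. The case $\tau=-1$ is symmetric, and the claim follows.

Apply Lemma 2.1 and define $f:S^{n-1}\times[-1,1]\to\mathbb R^N$ by

$$
f_i(\omega,\tau)=\psi_i(b)\operatorname{sign}\big(\omega^Tt_i(b)\big),
$$

with $f_i=0$ outside $U_i$. Since $\omega^Tt_i(b)$ never vanishes, $f$ is continuous. It satisfies $\sum_i|f_i|=1$ and $f(-\omega,-\tau)=-f(\omega,\tau)$. Also $f(\omega,1)\ge0$ componentwise. Extend $f$ by

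$$
f(\omega,\tau)=(2-\tau)f(\omega,1)+(\tau-1)e_1,\qquad 1\le\tau\le2,
$$

and by oddness to $-2\le\tau\le-1$. The extension has no zero, and it is constant on each of the two ends $\tau=\pm2$. Collapsing each end to a point yields an odd continuous map $S^n\to\mathbb R^N\setminus\{0\}$. The Borsuk–Ulam theorem [10] gives $N\ge n+1$.

Finally, taking $\xi=\pm1$ and $w=0$ in (2) shows that $v(b)\le-\sigma R^p(1/2-1/p)$ on $K_R$. For large $R$, every $\varepsilon$-minimizer is therefore acceptable. ∎

This proves Theorem 1.1.

**Remark 1.** A fixed number of continuous iterations, from a starting point that depends continuously on $b$, defines a continuous map. Any $n$ such runs therefore fail together on some instance (1), however many iterations they use.

## 3. Solving (p-RS) with n + 1 cases

By [7, Theorem 2.2], all global minimizers have the same norm $r=r(b)$. With $\lambda(b)=\sigma r^{p-2}$ and $A=H+\lambda I$, that theorem gives

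$$
A\succeq0,\qquad X(b)=\{x:\|x\|=r,\ Ax=-c\}. \tag{3}
$$

The functions $r$ and $\lambda$ are continuous. For $x^*\in X(b)$, substitution in $g_b$ shows that

$$
\gamma:=(x^*)^TAx^*=-2v(b)-\sigma r^p(1-2/p).
$$

Hence the polynomial

$$
Q(x)=x^TAx+2c^Tx+\gamma=(x-x^*)^TA(x-x^*) \tag{4}
$$

depends continuously on $b$. Its zeros on the sphere $\|x\|=r$ are exactly the global minimizers.

We test one point of this sphere. If the test fails, it supplies a hyperplane containing all the minimizers, and we repeat on the smaller sphere. This is a geometric form of symmetric Gaussian elimination. The essential point is that failure also makes a continuous choice of the next test point possible.

**Theorem 3.1.** *We have $\kappa(\mathbb R^n)\le n+1$.*

*Proof.* For $j=0,\dots,n-1$ we maintain a centre $o_j$, a radius $\rho_j\ge0$, and an $n\times(n-j)$ matrix $V_j$ with orthonormal columns, such that

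$$
X(b)\subseteq\Sigma_j:=\{o_j+V_jw:\|w\|=\rho_j\}\subseteq\{x:\|x\|=r\}. \tag{5}
$$

Start with $o_0=0$, $\rho_0=r$ and $V_0=I$. At step $j$, let $x_j=o_j+\rho_jV_je_1$. If $Q(x_j)=0$, return $x_j$.

Suppose $Q(x_j)>0$. If $j=n-1$, then $\Sigma_j$ has only one other point, namely $x_n=o_j-\rho_jV_je_1$. By (5) it is a minimizer, and we return it.

If $j<n-1$, put $h=V_j^T(Ax_j+c)$. By (4), every minimizer $x^*=o_j+V_jw$ satisfies

$$
h^T(\rho_je_1-w)=(x_j-x^*)^TA(x_j-x^*)=Q(x_j)>0 .
$$

So $h\ne0$, and every minimizer satisfies $\nu^Tw=\delta$, where

$$
\nu=\frac h{\|h\|},\qquad \delta=\rho_j\nu_1-\frac{Q(x_j)}{\|h\|}.
$$

Since $X(b)$ is nonempty, $-\rho_j\le\delta<\rho_j\nu_1$. In particular $\nu\ne-e_1$, and the reflection

$$
I-2\,\frac{(e_1+\nu)(e_1+\nu)^T}{\|e_1+\nu\|^2}
$$

is well defined. Its first column is $-\nu$, so its other columns form an orthonormal basis $V'$ of $\nu^\perp$. The update

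$$
o_{j+1}=o_j+\delta V_j\nu,\qquad \rho_{j+1}=\sqrt{\rho_j^2-\delta^2},\qquad V_{j+1}=V_jV'
$$

preserves (5).

By induction, $x_j$ is continuous on the set of instances for which the first $j$ tests fail. The sets on which $x_0,\dots,x_n$ are returned are thus $n+1$ cases. ∎

Once $r(b)$ and $v(b)$ are known, the procedure uses $O(n^3)$ exact arithmetic operations and square roots, and at most $n$ tests.

*Proof of Theorem 1.2.* Theorems 2.2 and 3.1 settle ($p$-RS), so consider (TRS).

For the lower bound, take $H=-\beta\omega\omega^T$ and $c=-\beta\sqrt\Delta\,\tau\omega$ with $\beta>0$. A feasible point with negative objective value has $\omega^Tx\ne0$, and it has $\tau\,\omega^Tx>0$ if $|\tau|=1$. The optimal value is at most $-\beta\Delta/2$. For large $\beta$, the proof of Theorem 2.2 applies with $\Omega$ the ball.

For the upper bound, let one case consist of all instances with a unique minimizer. On the others, the optimality conditions [12] give the multiplier $\lambda=-\alpha_1\ge0$. They also show that at least two minimizers lie on the sphere of radius $r=\sqrt\Delta$. Formula (4) holds with $\gamma=-2v(b)-\lambda\Delta$. Run the procedure with $X(b)$ replaced by its intersection with the sphere. This set has at least two points, so the test at step $n-1$ cannot fail, and only $n$ further cases occur. ∎

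**Theorem 3.2.** *For $N>n$ and $\varepsilon>0$, there are continuous maps $s_1,\dots,s_N:\mathcal D\to\mathbb R^n$ such that, for each $b$, at most $n$ of the points $s_i(b)$ fail to be $\varepsilon$-minimizers.*

*Proof.* Choose $f_1,\dots,f_N$ in the unit ball so that no $n+1$ of them lie in an affine hyperplane. Put

$$
R(b)=\max\Big\{1,\Big(\frac{\|H\|+\|c\|+1}{\sigma}\Big)^{1/(p-2)}\Big\},\qquad \eta(b)=\min\Big\{1,\frac{\varepsilon}{3R(b)}\Big\},
$$

and let $b_i=(H,c+\eta f_i)$. By (3), the minimizers for $b$ and for $b_i$ have norm at most $R(b)$. Every $x_i\in X(b_i)$ therefore satisfies $g_b(x_i)\le v(b)+2\eta R<v(b)+\varepsilon$.

The function $\theta_i(b)=\alpha_1+\lambda(b_i)$ is continuous and nonnegative. Where it is positive, $x_i$ is unique. Fix an eigenvector $\omega$ for $\alpha_1$. If $\theta_i(b)=0$, then (3) gives $\omega^T(c+\eta f_i)=0$, which can hold for at most $n$ indices. Hence the $(n+1)$-th smallest of the $\theta_i$ is a positive continuous function $\theta$.

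Set $s_i=\min\{1,\theta_i/\theta\}\,x_i$. This map is continuous, because $x_i$ is locally bounded and is continuous wherever $\theta_i>0$. It equals $x_i$ for at least $N-n$ indices. ∎

By Theorem 1.2, any $n$ continuous maps fail together on some instance. This completes the proof of Theorem 1.3.

**Remark 2.** If $H$ is diagonal, take only the two vectors $f_i=\pm e/\sqrt n$. The eigenvector $\omega$ can be a coordinate vector, so at most one $\theta_i$ vanishes. Two cases then suffice for $\varepsilon$-minimizers. For approximate solutions, the growth with $n$ is thus hidden in the reduction to diagonal form used in [7].

## 4. Application to (p-RS) subject to linear inequality constraints

Let $d=n-m$. After an orthogonal change of coordinates, $x=(y,z)$ and $P=Y\times\mathbb R^d$, where $Y\subset\mathbb R^m$ is a parallelotope. With $\hat y=(y,1)$, write

$$
g_b(y,z)=q_0(y)+z^TC\hat y+\tfrac12z^TGz+\frac\sigma p\big(\|y\|^2+\|z\|^2\big)^{p/2}. \tag{6}
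$$

Here $q_0$ is quadratic without constant term, $C$ is $d\times(m+1)$, and $G$ is symmetric.

Restriction to an affine subspace puts a constant inside the regularizer. The next lemma adapts Theorems 2.2 and 3.3 of [7] to this situation; see [16] for related extensions.

**Lemma 4.1.** *Fix $\rho\ge0$ and let $F(w)=\frac12w^THw+c^Tw+\frac\sigma p(\rho^2+\|w\|^2)^{p/2}$.*

*(a) The global minimizers have a common norm $r$. With $\lambda=\sigma(\rho^2+r^2)^{(p-2)/2}$, we have $H+\lambda I\succeq0$, and they form the set $\{w:\|w\|=r,\ (H+\lambda I)w=-c\}$.*

*(b) There is at most one local non-global minimizer. It depends continuously on $(H,c)$ on the set where it exists.*

*Proof.* Let $\phi(s)=\frac\sigma p(\rho^2+s)^{p/2}$. At a critical point $w$, put $s=\|w\|^2$ and $\lambda=2\phi'(s)$. For any $w'$, with $s'=\|w'\|^2$,

$$
F(w')-F(w)=\tfrac12(w'-w)^T(H+\lambda I)(w'-w)+\phi(s')-\phi(s)-\phi'(s)(s'-s). \tag{7}
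$$

If $w\ne0$ minimizes $F$ on its own sphere, then (7) with $s'=s$ gives $H+\lambda I\succeq0$. If $w=0$ is a local minimizer, the second-order condition gives the same conclusion. Part (a) now follows from (7) and the strict convexity of $\phi$.

Let $w$ be a local non-global minimizer. By (7), $H+\lambda I\not\succeq0$. So $w\ne0$, and $w$ is a local non-global minimizer of the quadratic part on its sphere. Martínez [9] showed that the multiplier of such a point lies in $(-\alpha_2,-\alpha_1)$. In dimension one this is immediate, with $\alpha_2=\infty$.

We have $\nabla^2F(w)=H+\lambda I+\beta ww^T\succeq0$, where $\beta=(p-2)\lambda/(\rho^2+s)$. Since $\det(H+\lambda I)<0$, taking determinants gives $1+\beta w^T(H+\lambda I)^{-1}w\le0$. On the interval $(\max\{0,-\alpha_2\},-\alpha_1)$, consider

$$
\chi(\mu)=\log\big(\rho^2+\|(H+\mu I)^{-1}c\|^2\big)-\frac2{p-2}\log\frac\mu\sigma .
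$$

This function is strictly convex, because sums of log-convex functions are log-convex. Moreover,

$$
\chi(\lambda)=0,\qquad \chi'(\lambda)=-\frac{2}{(p-2)\lambda}\big(1+\beta w^T(H+\lambda I)^{-1}w\big)\ge0 .
$$

A strictly convex function has at most one such zero, so $w$ is unique.

Uniqueness forces $w$ to be a strict local minimizer. Under a small change of $(H,c)$, the minimizer over a small ball around $w$ remains interior, close to $w$, and non-global. This proves continuity. ∎

### 4.1 An upper bound

We use standard facts about sets definable in the real exponential field, which is o-minimal [18] and contains the function $t\mapsto t^p$ for $t>0$. They can be found in [4, Chapters 3, 4 and 6]:

- Definable families of nonempty sets have definable selections.
- Neither taking closures nor taking definable images increases dimension.
- The discontinuities of a definable map form a set of smaller dimension than its domain.

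By a *level function* we mean a lower semicontinuous integer-valued function. Part (c) below is the device behind the product inequality for topological complexity [5].

**Lemma 4.2.** *(a) A definable map $f$ on a set $T$ of dimension at most $D$ is continuous on each level set of some level function $T\to\{0,\dots,D\}$.*

*(b) There is a level function $j$ from the symmetric $d\times d$ matrices to $\{1,\dots,d\}$, and a unit eigenvector $\omega(G)$ for the smallest eigenvalue of $G$, such that $\omega$ is continuous on each level set of $j$.*

*(c) Two level functions are both locally constant on each level set of their sum.*

*Proof.* (a) Put $T_D=T$. Let $T_{i-1}$ be the closure in $T$ of the set of discontinuities of $f|_{T_i}$. Then $\dim T_i\le i$ and $T_{-1}=\emptyset$. Assign to each point the least $i$ for which it lies in $T_i$.

(b) Let $A=G-\lambda_{\min}(G)I\succeq0$, and let $j(G)$ be the order of its first singular leading principal submatrix. The sets $\{j\le i\}$ are closed. On $\{j=i\}$, the leading block of order $i-1$ is positive definite. Hence the leading block of order $i$ has a unique null vector with last entry one, and this vector is continuous. After padding with zeros it is a null vector of $A$, since $A\succeq0$. Normalize it.

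(c) Near a given point, neither function can take a smaller value. If the sum is unchanged, so are both terms. ∎

**Theorem 4.3.** *If $m<n$, then $\kappa(P)\le(m+3)(2n-m)/2$. If $m=n$, then $\kappa(P)\le n(n+3)/2+1$.*

*Proof.* For $m=n$, apply Lemma 4.2(a) to a definable selection of $X(b)$.

Let $d\ge1$. An orthogonal matrix $U$ acts on instances by $(G,C)\mapsto(UGU^T,UC)$, and correspondingly on minimizers by $(y,z)\mapsto(y,Uz)$. Consider the polynomial map

$$
\pi(b)=\big(q_0,\ (\operatorname{tr}G^i)_{1\le i\le d},\ (C^TG^iC)_{0\le i<d}\big).
$$

Its fibres are exactly the orbits. Indeed, the traces determine the spectrum of $G$. The remaining entries then determine $C^T\Pi C$ for each spectral projector $\Pi$, and this fixes $\Pi C$ up to an orthogonal map of the eigenspace. Every orbit contains an instance with diagonal $G$, so

$$
\dim\pi(\mathcal D)\le D:=m(m+3)/2+d(m+2).
$$

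To a minimizer $(y,z)$, attach the triple $(y,r,k)$, where

$$
r=\|z\|,\qquad \lambda=\sigma(\|y\|^2+r^2)^{(p-2)/2},\qquad k=\operatorname{rank}(G+\lambda I).
$$

The set of these triples depends only on $\pi(b)$. Choose one definably as a function of $\pi(b)$, and let $\ell$ be the level function that Lemma 4.2(a) provides for this choice. Put

$$
\bar z=-(G+\lambda I)^+C\hat y,\qquad s(b)=\Big(y,\ \bar z+\sqrt{r^2-\|\bar z\|^2}\;\omega(G)\Big).
$$

Apply Lemma 4.1(a) with $y$ fixed. If $G+\lambda I$ is nonsingular, the square root vanishes. Otherwise $\omega(G)$ lies in its kernel and is orthogonal to $\bar z$. In both situations $s(b)\in X(b)$.

The pseudoinverse is continuous at constant rank. By Lemma 4.2(b) and (c), $s$ is therefore continuous on each level set of $\ell(\pi(b))+j(G)$. This sum takes at most $D+d=(m+3)(2n-m)/2$ values. ∎

### 4.2 A lower bound

The lower bound comes from instances with many global minimizers. We first work on $\Omega=[0,1]^m\times\mathbb R^d$ with the simpler functions

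$$
F(y,z)=q(y,z)+\frac\sigma p\|z\|^p,\qquad q\text{ a quadratic polynomial}. \tag{8}
$$

**Lemma 4.4.** *Suppose a function (8) has a finite set $S$ of global minimizers on $\Omega$. Suppose also that the restrictions of quadratic polynomials to $S$ span a space of dimension at least $M\ge2$. Then $\kappa_\varepsilon(P)\ge M$ for every $\varepsilon>0$.*

*Proof.* Choose a quadratic map $L$ into $\mathbb R^{M-1}$ such that $L(S)$ affinely spans $\mathbb R^{M-1}$. After a translation, we may assume that $0$ is interior to $\operatorname{conv}L(S)$ and is not in the convex hull of any $M-1$ points of $L(S)$. There is then $\mu>0$ with the following two properties:

- $\min_S\theta^TL\le-\mu\|\theta\|$ for all $\theta$;
- no convex combination of $M-1$ points within distance $\mu$ of $L(S)$ is zero.

Put $F_\theta=F+\theta^TL$. These functions are uniformly coercive on $\Omega$ for bounded $\theta$. By compactness, we can choose $\delta>0$ and $0<\varepsilon'<\mu\delta$ so that, for $\|\theta\|\le\delta$, the map $L$ sends every $\varepsilon'$-minimizer of $F_\theta$ to within $\mu$ of $L(S)$. If $\|\theta\|=\delta$, such a point $x$ also satisfies

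$$
\theta^TL(x)\le F_\theta(x)-\min F<\min_S\theta^TL+\varepsilon'<0 . \tag{9}
$$

Next we embed this family in ($p$-RS$_m$). Let $J$ be an affine bijection from $[0,1]^m$ to $Y$, and let $R>0$. There is an instance $b(\theta)$, continuous in $\theta$, such that up to an additive constant

$$
R^{-p}g_{b(\theta)}(Jy,Rz)=(q+\theta^TL)(y,z)+\frac\sigma p\big(\|z\|^2+R^{-2}\|Jy\|^2\big)^{p/2}.
$$

The right side is at least $F_\theta$. As $R\to\infty$, its minimum tends to $\min F_\theta$, uniformly for $\|\theta\|\le\delta$. For large $R$, an $\varepsilon$-minimizer for $b(\theta)$ therefore yields an $\varepsilon'$-minimizer of $F_\theta$.

Consequently, $N=\kappa_\varepsilon(P)$ cases for ($p$-RS$_m$) give $N$ cases on the ball $\|\theta\|\le\delta$ that return $\varepsilon'$-minimizers of $F_\theta$. By Lemma 2.1 we obtain the continuous map

$$
\Psi(\theta)=\sum_{i=1}^N\psi_i(\theta)\,L(t_i(\theta)).
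$$

By (9), $\theta^T\Psi(\theta)<0$ on the boundary sphere. Brouwer's theorem gives a zero of $\Psi$, and the choice of $\mu$ forces $N\ge M$. ∎

We now show that logarithmically many binary variables can produce $d$ linearly independent minimizers. The regularizer makes this possible: minimizers with different norms have different multipliers, and these give rise to a Cauchy matrix.

**Lemma 4.5.** *Let $d\ge1$ and $k=\lceil\log_2d\rceil$. There are a diagonal matrix $G\succ0$ and an affine map $w:\mathbb R^k\to\mathbb R^d$ such that*

$$
z^Tw(y)+\tfrac12z^TGz+\frac\sigma p\|z\|^p \tag{10}
$$

*has exactly $d$ minimizers $(y^s,z^s)$ on $\{0,1\}^k\times\mathbb R^d$. The vectors $z^s$ are linearly independent and have distinct norms.*

*Proof.* For $d=1$, take any constant $w\ne0$ and any $G>0$. It suffices to pass from $d$ to $d+d'$, for any $1\le d'\le d$, using one more binary variable.

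Let $v$ be the minimum of (10), and put $\lambda_s=\sigma\|z^s\|^{p-2}$. These numbers are positive and distinct. Introduce $y_0\in\{0,1\}$ and $z'\in\mathbb R^{d'}$, and consider

$$
z^Tw(y)+\tfrac12z^TGz+\tfrac12\sum_{i=1}^{d'}\gamma_i(z_i')^2+\frac\sigma p\big(\|z\|^2+\|z'\|^2\big)^{p/2}+y_0\big(a^Tz-\delta\,e^Tz'\big).
$$

This function again has the form (10). The numbers $\gamma_i>0$, the vector $a$ and the scalar $\delta$ will be chosen below. For $y_0=0$, the minimizers are the old ones with $z'=0$.

For $y_0=1$ and $y=y^s$, the function is strongly convex in $(z,z')$. At $(a,\delta)=(0,0)$ its minimizer is $(z^s,0)\ne0$. Near that parameter value, the minimizer and the minimum value $\varphi_s(a,\delta)$ are therefore analytic. The minimizer satisfies

$$
z=-(G+\lambda I)^{-1}(w(y^s)+a),\qquad z_i'=\frac\delta{\gamma_i+\lambda},\qquad \Big(\frac\lambda\sigma\Big)^{2/(p-2)}=\|z\|^2+\|z'\|^2 . \tag{11}
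$$

The function $\varphi_s$ is even in $\delta$, and

$$
\nabla_a\varphi_s(0,0)=z^s,\qquad \varphi_s(0,\delta)=v-\frac{\delta^2}2\sum_i\frac1{\gamma_i+\lambda_s}+O(\delta^4).
$$

Since the $z^s$ are independent, the implicit function theorem gives an even analytic function $a(\delta)$, with $a(0)=0$, such that

$$
\varphi_s=v\quad(s\le d'),\qquad \varphi_s=v+\delta^4\quad(s>d').
$$

Its expansion is $a(\delta)=\delta^2\bar a+O(\delta^4)$, where

$$
\bar a^Tz^s=\frac12\sum_i\frac1{\gamma_i+\lambda_s},\qquad s=1,\dots,d. \tag{12}
$$

For small $\delta\ne0$, all other binary vectors $y$ remain nonoptimal. There are thus exactly $d'$ new minimizers. Let $\lambda_s'$ be their multipliers.

It remains to separate $\lambda_s'$ from $\lambda_s$. Expanding (11) gives $\lambda_s'=\lambda_s+\delta^2\Lambda_s/\beta_s+O(\delta^4)$, where

$$
\beta_s=\frac{2\|z^s\|^2}{(p-2)\lambda_s}+2(z^s)^T(G+\lambda_sI)^{-1}z^s>0,
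$$

$$
\Lambda_s=\sum_i\frac1{(\gamma_i+\lambda_s)^2}-2(z^s)^T(G+\lambda_sI)^{-1}\bar a .
$$

By (12), $\bar a$ has only simple poles as a function of $\gamma_1$. Hence $\Lambda_s$ has a double pole at $\gamma_1=-\lambda_s$, and it is a nonzero rational function of the $\gamma_i$. Choose distinct positive $\gamma_i$ at which no $\Lambda_s$ vanishes, and then choose $\delta\ne0$ small. All $d+d'$ multipliers are now distinct, and so are the norms.

The old minimizers have $z'=0$. The $z'$-parts of the new ones form the Cauchy matrix $\big(\delta/(\gamma_i+\lambda_s')\big)_{i,s\le d'}$, which is nonsingular. All $d+d'$ vectors are therefore linearly independent. ∎

**Theorem 4.6.** *Let $\varepsilon>0$. If $d=n-m\ge1$ and $k=\lceil\log_2d\rceil\le m$, then*

$$
\kappa_\varepsilon(P)\ge(m-k+1)\,d+\binom{m-k}2 .
$$

*If $m=n$, then $\kappa_\varepsilon(P)\ge n(n+1)/2+1$.*

*Proof.* Let $d\ge1$. Take (10) in the variables $y_1,\dots,y_k,z$, and add $\sum_{i=1}^my_i(1-y_i)$. The result has the form (8) and is strictly concave in $y$. Its set of minimizers on $\Omega$ is therefore $S=S_0\times\{0,1\}^{m-k}$, where $S_0$ is the set of minimizers in Lemma 4.5.

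The coordinate functions $z_1,\dots,z_d$ are linearly independent on $S_0$, and multilinear monomials are linearly independent on a discrete cube. Hence the quadratic polynomials

$$
z_s,\qquad z_sy_i\quad(i>k),\qquad y_iy_j\quad(k<i<j)
$$

are linearly independent on $S$. Lemma 4.4 gives the bound, which is trivial if it equals one.

For $m=n$, use $\sum_iy_i(1-y_i)$ alone. Then $S=\{0,1\}^n$, and the polynomials $1$, $y_i$ and $y_iy_j$ with $i<j$ are independent on $S$. ∎

*Proof of Theorem 1.4.* The upper bound follows from Theorem 4.3. For the lower bound, first let $m<n$ and $k\le m$. Then

$$
(m-k+1)d+\binom{m-k}2\ \ge\ md+\frac{m^2}2-kn-\frac m2\ \ge\ \frac{m(2n-m)}2-n(\log_2n+2).
$$

If $m<k$, the last expression is negative. If $m=n$, use the second part of Theorem 4.6. ∎

### 4.3 Few constraints

**Theorem 4.7.** *If $d=n-m\ge1$ and $\varepsilon>0$, then*

$$
d+1\le\kappa_\varepsilon(P)\le d+(m+1)(m+2)+2(m^2+1)3^m .
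$$

*Proof.* For the lower bound, take the $d$-dimensional family (1) in the variable $z$, and set all other data to zero. Then $g_b(y,z)$ is at least the $d$-dimensional objective at $z$. For any fixed $y^0\in Y$,

$$
v(b)\le-\frac\sigma2R^p+\frac\sigma p\big(\|y^0\|^2+R^2\big)^{p/2},
$$

which is below $-\varepsilon$ for large $R$. The $z$-part of every $\varepsilon$-minimizer is then acceptable, and Theorem 2.2 applies.

For the upper bound, Lemma 4.1(a) shows that $G+\sigma\|x^*\|^{p-2}I\succeq0$ at every minimizer $x^*$. Let $\mathcal D_1$ be the set of instances for which this matrix is singular at some minimizer. We treat $\mathcal D_1$ and its complement separately.

*Instances in $\mathcal D_1$.* On this set the quantities

$$
\lambda=-\lambda_{\min}(G),\qquad r=(\lambda/\sigma)^{1/(p-2)},\qquad A=G+\lambda I,\qquad \eta=\frac\varepsilon{3+3r^2}
$$

are continuous. The quadratic polynomial

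$$
\mathcal L(x)=\tfrac12x^T(H+\lambda I)x+c^Tx+\frac\sigma pr^p-\frac\lambda2r^2
$$

agrees with $g_b$ on the sphere $\|x\|=r$. Put $z(y)=-(A+\eta I)^{-1}C\hat y$, and define

$$
q_1(y)=\|y\|^2+\|z(y)\|^2-r^2,\qquad q_2(y)=\mathcal L(y,z(y))-v(b)-\eta r^2 .
$$

These quadratic polynomials depend continuously on $b$.

Let $(y^*,z^*)$ be a minimizer of norm $r$. It satisfies $Az^*=-C\hat y^*$, so $z(y^*)=(A+\eta I)^{-1}Az^*$. This gives $q_1(y^*)\le0$. It also gives

$$
\mathcal L(y^*,z(y^*))-v(b)=\tfrac12\eta^2(z^*)^TA(A+\eta I)^{-2}z^*\le\eta r^2,
$$

that is, $q_2(y^*)\le0$.

The pairs of quadratic polynomials that are both nonpositive at some point of $Y$ form a semialgebraic set of dimension at most $(m+1)(m+2)$. Choose such a point $y$ definably as a function of the pair, and let $\ell$ be the corresponding level function. With $\omega=\omega(G)$, return $(y,z(y)+t\omega)$, where

$$
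t=-\omega^Tz(y)+\sqrt{(\omega^Tz(y))^2-q_1(y)} .
$$

This point has norm $r$, and $0\le t\le2r$. Since $A\omega=0$ and $Az(y)+C\hat y=-\eta z(y)$, its objective value is

$$
\mathcal L(y,z(y))-\eta t\,\omega^Tz(y)\le v(b)+3\eta r^2<v(b)+\varepsilon .
$$

By Lemma 4.2, the output is continuous on each level set of $\ell+j(G)$. This uses at most $(m+1)(m+2)+d$ cases.

*Instances outside $\mathcal D_1$.* Among the $3^m$ faces of $P$, take a face $\Phi$ of least dimension that contains a minimizer $x^*$. Every minimizer in $\Phi$ lies in its relative interior. So $x^*$ is a local minimizer on the affine hull of $\Phi$, where Lemma 4.1 applies.

If $x^*$ is the local non-global minimizer on the affine hull, or its unique global minimizer, then it depends continuously on $b$. This accounts for two cases per face.

Otherwise the global minimizers on the affine hull form a sphere $\Sigma\subset\bar x+E$, with centre $\bar x$ and radius $\varrho>0$. Here $E$ is the kernel of the form $H+\lambda I$ restricted to the direction space of $\Phi$, with $\lambda=\sigma\|x^*\|^{p-2}$. Since $G+\lambda I\succ0$, the space $E$ contains no nonzero vector of the form $(0,z)$. Hence $1\le\dim E\le m$, and the orthogonal projection $\Pi_Ea_i$ is nonzero for some $i$.

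The nonempty set $\Sigma\cap\Phi$ consists of minimizers, so it lies in the relative interior of $\Phi$. It is therefore both open and closed in $\Sigma$. If $\dim E\ge2$, it is all of $\Sigma$. If $\dim E=1$, then $\Sigma$ has just two points. In either event, one of the points

$$
\bar x\pm\varrho\,\frac{\Pi_Ea_i}{\|\Pi_Ea_i\|}
$$

belongs to $X(b)$. Fix $\dim E$, the index $i$ and the sign. This point is then continuous in $b$, because $\lambda$ is continuous and so are pseudoinverses and kernel projectors at constant rank. This adds at most $2m^2$ cases per face. ∎

Theorem 1.5 follows for $m<n$, since $(m+1)(m+2)-m\le2(m^2+1)3^m$. For $m=n$ it follows from Theorem 4.3.

## 5. Conclusions

The hard case of ($p$-RS) cannot be removed by a better formula. Every solver must distinguish $n+1$ cases, even if it only promises to decrease the model, and $n+1$ cases already suffice for an exact solution. Global minimization of (TRS) needs the same number, which adds one more item to the parallels between the two problems drawn in [7].

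With $m$ independent two-sided constraints, we have determined the number of cases up to $O(n\log n)$, but not exactly. For $\varepsilon$-minimizers, superlinear growth in $n$ sets in between about $\log_3n$ and $\log_2n$ constraints. We do not know the exact threshold, nor whether Theorem 1.5 has an analogue for exact minimizers.

## References

[1] D. Bienstock and A. Michalka, *Polynomial solvability of variants of the trust-region subproblem*, ACM-SIAM Symposium on Discrete Algorithms, 2014, pp. 380–390. (Background on the trust region counterpart of ($p$-RS$_m$).)

[2] Y. Carmon and J.C. Duchi, *First-order methods for nonconvex quadratic minimization*, SIAM Rev. 62 (2020), pp. 395–436.

[3] A. Cellina, *Approximation of set valued functions and fixed point theorems*, Ann. Mat. Pura Appl. 82 (1969), pp. 17–24.

[4] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, Cambridge, 1998.

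[5] M. Farber, *Topological complexity of motion planning*, Discrete Comput. Geom. 29 (2003), pp. 211–221.

[6] N.I.M. Gould, D.P. Robinson, and H.S. Thorne, *On solving trust-region and other regularised subproblems in optimization*, Math. Program. Comput. 2 (2010), pp. 21–57.

[7] Y. Hsia, R.L. Sheu, and Y.X. Yuan, *Theory and application of p-regularized subproblems for p > 2*, Optim. Methods Softw. 32 (2017), pp. 1059–1077.

[8] A. Kontogiannis, A. Pagourtzis, and I. Panageas, *The computational landscape of constrained cubic regularization and quadratic programming*, preprint (2026), arXiv:2612.28880.

[9] J.M. Martínez, *Local minimizers of quadratic functions on Euclidean balls and spheres*, SIAM J. Optim. 4 (1994), pp. 159–176.

[10] J. Matoušek, *Using the Borsuk–Ulam Theorem*, Springer, Berlin, 2003.

[11] C. Cartis, N.I.M. Gould, and Ph.L. Toint, *Adaptive cubic regularisation methods for unconstrained optimization. Part I*, Math. Program. 127 (2011), pp. 245–295. (Background on the outer method.)

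[12] J.J. Moré and D.C. Sorensen, *Computing a trust region step*, SIAM J. Sci. Statist. Comput. 4 (1983), pp. 553–572.

[13] Y. Nesterov and B.T. Polyak, *Cubic regularization of Newton method and its global performance*, Math. Program. 108 (2006), pp. 177–205.

[14] A.S. Schwarz, *The genus of a fiber space*, Amer. Math. Soc. Transl. Ser. 2, 55 (1966), pp. 49–140.

[15] S. Smale, *On the topology of algorithms, I*, J. Complexity 3 (1987), pp. 81–89.

[16] M. Song, Y. Xia, and H. Liu, *Local optimality conditions for a class of hidden convex optimization*, preprint (2021), arXiv:2109.03110.

[17] J. Wang, M. Song, and Y. Xia, *Trust-region and p-regularized subproblems: local nonglobal minimum is the second smallest objective function value among all first-order stationary points*, preprint (2021), arXiv:2108.07963.

[18] A.J. Wilkie, *Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function*, J. Amer. Math. Soc. 9 (1996), pp. 1051–1094.

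[19] M. Ziegler, *Real computation with least discrete advice: A complexity theory of nonuniform computability*, preprint (2008), arXiv:0811.3782.

[20] *Properties on the KKT system of parametric quadratic minimization with a ball constraint*, preprint (2026), arXiv:2612.36863.
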